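# A One-Potential Proof of High-Probability Regret Bounds for Bandit Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bartlett, Dani, Hayes, Kakade, Rakhlin and Tewari [4] that GEOMETRICHEDGE.P has regret $O(n^{3/2}\sqrt{T}\ln(nT/\delta))$ with high probability against an adaptive adversary. The algorithm and its parameters are unchanged. The proof follows one potential: the exponentiated regret to a decision, divided by that decision's normalized weight. One quadratic bound on the exponential controls its expected growth, and Markov's inequality gives the theorem. No confidence bounds or martingale concentration inequalities are needed. With other parameters, the same lemma gives the sharper rate of Zimmert and Lattimore [13].

## 1 Introduction

Bandit online linear optimization is a game of $T$ rounds on a decision set $D\subset\mathbb{R}^n$. In round $t$ a player picks $x_t\in D$, while an *adaptive* adversary, who knows the earlier rounds, picks a loss vector $L_t$. The player pays $L_t^\dagger x_t$ and sees only this number. Its *regret* is

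$$R=\max_{x\in D}\sum_{t=1}^T L_t^\dagger(x_t-x).$$

When $D$ is the standard basis, Auer et al. [1] obtained regret $O(\sqrt T)$ with high probability by running exponential weights on optimistic estimates. For general $D$, Awerbuch and Kleinberg [2] introduced exploration on a barycentric spanner, and Dani et al. [6] used it to reach the rate $n^{3/2}\sqrt T$ in expectation, up to logarithms. Bartlett et al. [4] combined these ideas to obtain that rate with high probability. Bubeck et al. [5] later improved the bound in expectation through better exploration, and Zimmert and Lattimore [13] proved the corresponding high-probability bound $O(\sqrt{nT\ln(|D|/\delta)})$.

The usual high-probability analysis, which is still in use [3, 7], has two stages. It first bounds the regret on the *estimated* losses along every sample path. It then returns to the true losses by controlling several random sums separately. In [4] these include the estimation error of the comparator, the estimation error of the player, and the sum of squared estimates. They are handled, respectively, by Freedman's inequality with a peeling argument, Bernstein's inequality, and the Hoeffding–Azuma inequality.

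Our proof forms none of these sums. We multiply the reciprocal of the comparator's normalized weight by the exponentiated *true* regret, and take expectations without first taking logarithms. The estimation errors then vanish at first order because they have mean zero, and the squared estimates enter only through their means. What remains is a one-round computation of a mean and a second moment, much as in a proof of an expected regret bound.

The argument has several antecedents. Exponential moments of optimistic estimates are used by Auer et al. [1] and Neu [12] to prove confidence bounds, and Lattimore and Szepesvári [10] impose them as constraints in partial monitoring. With full information, Luo and Schapire [11, Section 3.4] obtain high-probability bounds from the expectation of a potential, without concentration inequalities. The closest work we know is that of Foster et al. [8]. Their exploration-by-optimization objective contains the exponential moment of the difference between the estimates of a random decision and of the comparator, which also appears in (3) below. Their algorithm optimizes this objective in every round, and they bound its value by a minimax argument and Hellinger distances. Our contribution is to put the realized regret in the same exponent, and to show that for the explicit estimates of [4] the whole expression can be bounded by one Taylor expansion.

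## 2 Preliminaries

We work in the setting of [4]. Losses satisfy $L_t^\dagger x\in[0,1]$ for all $x\in D$, so $R\le T$ always. We write $\mathbb{E}_t$ for expectation given $L_1,x_1,\dots,L_{t-1},x_{t-1}$ and $L_t$.

The set $D$ spans $\mathbb{R}^n$ and comes with a *barycentric spanner*. This is a basis $b_1,\dots,b_n\in D$ in which every point of $D$ has coordinates in $[-1,1]$.

As in [4], a large or infinite $D$ is first replaced by a finite cover. For example, divide the coordinate cube $[-1,1]^n$ into $(2T)^n$ cells of side $1/T$. Keep the spanner and one point of $D$ from each occupied cell. Since $|L_t^\dagger b_i|\le1$, the losses of two points in one cell differ by at most $n/T$ per round, so the regret changes by at most $n$. We therefore assume that $D$ is finite and $\ln|D|=O(n\ln(nT))$.

For $\kappa\ge n$, call a distribution $\mu$ on $D$ a *$\kappa$-design* if $\mathbf{M}=\mathbb{E}_{y\sim\mu}[yy^\dagger]$ is invertible and $x^\dagger\mathbf{M}^{-1}x\le\kappa$ for all $x\in D$. The uniform distribution on the spanner is an $n^2$-design. Indeed, if $\mathbf{B}$ has columns $b_i$ and $x=\mathbf{B}a$, then $\mathbf{M}=\mathbf{B}\mathbf{B}^\dagger/n$ and $x^\dagger\mathbf{M}^{-1}x=n\|a\|_2^2\le n^2$.

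## 3 Algorithm and Main Result

Here is the algorithm of [4], written with normalized weights $q_t$. We give names to its exploration distribution $\mu$ and its optimism coefficient $\beta$.

> **Algorithm 3.1:** GEOMETRICHEDGE.P$(D,\mu,\gamma,\eta,\beta)$
>
> Let $q_1$ be uniform on $D$. For $t=1,\dots,T$:
>
> 1. Draw $x_t$ from $p_t:=(1-\gamma)q_t+\gamma\mu$ and observe $\ell_t:=L_t^\dagger x_t$.
> 2. Set $\mathbf{C}_t:=\mathbb{E}_{x\sim p_t}[xx^\dagger]$ and $\widehat L_t:=\ell_t\mathbf{C}_t^{-1}x_t$.
> 3. For $x\in D$, set $v_t(x):=x^\dagger\mathbf{C}_t^{-1}x$ and $\widetilde L_t(x):=\widehat L_t^\dagger x-\beta v_t(x)$.
> 4. Set $q_{t+1}(x):=q_t(x)e^{-\eta\widetilde L_t(x)}\big/\sum_{y\in D}q_t(y)e^{-\eta\widetilde L_t(y)}$.

The following is Theorem 1 of [4], with explicit constants and with failure probability $\delta$ in place of $4\delta$.

**Theorem 1** *Suppose $T\ge4$, $n\ge2$ and $0<\delta\le1/e$, and put $\Lambda=\ln\frac{|D|\log_2T}{\delta}$. Run the algorithm with $\mu$ uniform on the spanner and*

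$$\gamma=\frac{n^{3/2}}{\sqrt T},\qquad \eta=\frac1{\sqrt{nT}+2\sqrt\Lambda},\qquad \beta=2\sqrt{\frac{\Lambda}{nT}}.$$

*For every adaptive adversary, with probability at least $1-\delta$,*

$$R\le 2n^{3/2}\sqrt T+60\sqrt{nT\Lambda}+4\Lambda\sqrt{nT}=O\big(n^{3/2}\sqrt T\ln(nT/\delta)\big).$$

In the notation of [4], $\Lambda=\ln(1/\delta')$. If $\gamma>1$, then $p_t$ need not be a distribution, but the bound exceeds $T$ and holds however the player acts.

## 4 Analysis

We begin with the standard properties of the estimates, which go back to Dani et al. [6].

**Lemma 2** *Let $\mu$ be a $\kappa$-design and $0<\gamma\le1/2$. For all $t$ and all $x\in D$:*

1. $\mathbb{E}_t\widehat L_t=L_t$ *and* $\mathbb{E}_t(\widehat L_t^\dagger x)^2\le v_t(x)$;
2. $v_t(x)\le\kappa/\gamma$ *and* $|\widehat L_t^\dagger x|\le\kappa/\gamma$;
3. $\sum_y q_t(y)v_t(y)\le2n$.

**Proof:** Since $\mathbb{E}_t[x_tx_t^\dagger]=\mathbf{C}_t$ and $|\ell_t|\le1$, we have $\mathbb{E}_t\widehat L_t=\mathbf{C}_t^{-1}\mathbf{C}_tL_t$ and $\mathbb{E}_t(\widehat L_t^\dagger x)^2\le x^\dagger\mathbf{C}_t^{-1}\mathbf{C}_t\mathbf{C}_t^{-1}x$. This is part 1.

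For part 2, $\mathbf{C}_t\succeq\gamma\mathbf{M}$ gives $v_t(x)\le\kappa/\gamma$, and Cauchy–Schwarz gives $|\widehat L_t^\dagger x|\le\sqrt{v_t(x_t)v_t(x)}$.

For part 3, $q_t\le2p_t$ and $\sum_yp_t(y)v_t(y)=\operatorname{tr}(\mathbf{C}_t^{-1}\mathbf{C}_t)=n$. ∎

We also use the inequality

$$e^u\le1+u+\tfrac32u^2\qquad\text{for all }u\le\tfrac52. \tag{1}$$

It holds because $(e^u-1-u)/u^2=\int_0^1(1-s)e^{su}\,ds$ is increasing in $u$ and is less than $1.4$ at $u=5/2$.

### 4.1 Potential Function Analysis

For $x\in D$ and $0\le t\le T$, define

$$\Phi_t(x)=\frac{1}{q_{t+1}(x)}\exp\Big(\eta\sum_{s=1}^tL_s^\dagger(x_s-x)\Big).$$

When the player falls behind $x$, the exponential grows, but the weight of $x$ tends to grow too. The next lemma shows that this keeps the expected growth of the ratio small.

**Lemma 3** *Let $\mu$ be a $\kappa$-design, and let $\gamma,\eta,\beta>0$ satisfy*

$$\gamma\le\tfrac12,\qquad 3\eta\le\beta,\qquad \eta(1+\beta)\kappa/\gamma\le1. \tag{2}$$

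*Then $\mathbb{E}_t\Phi_t(x)\le e^{\eta(\gamma+30\beta n)}\,\Phi_{t-1}(x)$ for all $x\in D$ and $1\le t\le T$.*

**Proof:** Condition on the past and on $L_t$. Draw $y\sim q_t$ independently of $x_t$, and let $\mathbb{E}$ average over both $x_t$ and $y$. The update rule says that

$$\frac{q_t(x)}{q_{t+1}(x)}=\sum_yq_t(y)\,e^{\eta(\widetilde L_t(x)-\widetilde L_t(y))}. \tag{3}$$

Hence

$$\frac{\mathbb{E}_t\Phi_t(x)}{\Phi_{t-1}(x)}=e^{-\eta\beta v_t(x)}\,\mathbb{E}e^{\eta Z},\qquad Z:=\widehat L_t^\dagger x-\widehat L_t^\dagger y+\beta v_t(y)+(\ell_t-L_t^\dagger x). \tag{4}$$

We bound the range, mean and second moment of $Z$ using Lemma 2 and (2). Write $m=\mathbb{E}v_t(y)\le2n$.

*Range.* Since $\eta\le\gamma/\kappa\le1/2$, we have $\eta Z\le\eta(2+\beta)\kappa/\gamma+\eta\le5/2$.

*Mean.* The estimate is unbiased and $p_t-q_t=\gamma(\mu-q_t)$, so

$$\mathbb{E}Z=\sum_{z\in D}\big(p_t(z)-q_t(z)\big)L_t^\dagger z+\beta m\le\gamma+\beta m.$$

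*Second moment.* Apply $(a+b+c+d)^2\le2a^2+6(b^2+c^2+d^2)$ to the four terms of $Z$. Using $\beta v_t(y)\le1/\eta$ and then $3\eta\le\beta$,

$$\tfrac32\eta\,\mathbb{E}Z^2\le3\eta v_t(x)+9\eta\Big(m+\frac{\beta m}{\eta}+1\Big)\le\beta v_t(x)+12\beta m+3\beta.$$

Since $13m+3\le30n$, inequality (1) now gives

$$\mathbb{E}e^{\eta Z}\le1+\eta\big(\beta v_t(x)+\gamma+30\beta n\big)\le e^{\eta\beta v_t(x)}\,e^{\eta(\gamma+30\beta n)}.$$

The factor $e^{\eta\beta v_t(x)}$ cancels in (4). ∎

### 4.2 High-Probability Bounds

Assume (2). Since $q_{T+1}\le1$, we have $e^{\eta R}\le\sum_x\Phi_T(x)$ on every sample path. Since $\Phi_0(x)=|D|$, iterating Lemma 3 gives

$$\mathbb{E}e^{\eta R}\le|D|^2e^{\eta(\gamma+30\beta n)T}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$R\le\gamma T+30\beta nT+\frac1\eta\ln\frac{|D|^2}{\delta}. \tag{5}$$

**Proof of Theorem 1:** Here $\kappa=n^2$, and the parameters satisfy

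$$\gamma T=n^{3/2}\sqrt T,\qquad \beta nT=2\sqrt{nT\Lambda},\qquad \frac1\eta=(1+\beta)\sqrt{nT}=(1+\beta)\frac\kappa\gamma.$$

If $\gamma>1/2$ or $\beta>1$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise (2) holds: its third condition is an equality, and $\Lambda\ge\ln(4e)>9/4$ gives $\beta\ge3/\sqrt{nT}\ge3\eta$.

Substituting $1/\eta\le2\sqrt{nT}$ and $\ln(|D|^2/\delta)\le2\Lambda$ into (5) gives the explicit bound. Its order follows from $\Lambda=O(n\ln(nT/\delta))$. ∎

The same inequality (5) also gives the later, sharper rate.

**Corollary 4** *Let $\mu$ be a $\kappa$-design, $\delta\in(0,1)$ and $H=\ln(|D|^2/\delta)$. Take $\eta=\frac1{10}\sqrt{H/(\kappa T)}$, $\beta=3\eta$ and $\gamma=\min\{2\eta\kappa,1\}$. Then $R\le20\sqrt{\kappa TH}$ with probability at least $1-\delta$.*

**Proof:** If $\gamma>1/2$, then $R\le T<4\eta\kappa T<\sqrt{\kappa TH}$. Otherwise $\eta\le1/4$, so $\beta\le1$ and (2) holds. As $n\le\kappa$, (5) gives $R\le92\eta\kappa T+H/\eta\le20\sqrt{\kappa TH}$. ∎

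The Kiefer–Wolfowitz theorem [9] states that every finite set spanning $\mathbb{R}^n$ has an $n$-design. With that choice of $\mu$, Corollary 4 recovers the bound $O(\sqrt{nT\ln(|D|/\delta)})$ of Zimmert and Lattimore [13, Theorem 6].

## 5 Conclusions and Open Problems

The high-probability guarantee for GEOMETRICHEDGE.P follows from a one-round inequality for one potential. Optimism has a single role in the proof: it supplies the factor $e^{-\eta\beta v_t(x)}$ in (4), which pays for the variance of the comparator's estimate. The argument relies on the exact identity (3) for exponential weights. We do not know whether the polynomial-time algorithms based on self-concordant barriers, such as the one in [13], admit an equally short analysis.
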